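# Delayed Convex Optimization with Polylogarithmically Sparse Losses: A Lower Bound and a Nearly Matching Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much data sparsity can reduce the cost of delayed feedback in non-smooth convex optimization. The objective is an average of $N$ convex Lipschitz terms on a cube, each depending on at most $s$ known coordinates. In every round the forecaster queries a term of its choice, and an exact reply arrives $\tau$ rounds later. Only rounds are counted, not computation. The analysis of Joulani, György, and Szepesvári (2016) gives error $\varepsilon$ after $O(s^2(N+\tau)/\varepsilon^2)$ rounds. We show that the optimal number of rounds is $N+\tau/\sqrt{\varepsilon}$, up to polylogarithmic factors, when $N\ge\varepsilon^{-2}$ and $s$ is a sufficiently large polylogarithm of $N(\tau+1)$. The lower bound holds for randomized forecasters that receive derivatives of all orders or the results of implicit updates. Earlier lower bounds of this kind use losses that depend on polynomially many coordinates. The upper bound is deterministic, uses only values and sub-gradients, and holds for all $N$ and $s$ at the price of a factor polynomial in $s$.

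## 1 Introduction

Asynchronous optimization methods act on information that is out of date. A common explanation of their success is that data are sparse: each loss involves few coordinates, so concurrent updates seldom interfere. It is natural to ask how much delay sparsity can compensate for.

Joulani, György, and Szepesvári (2016) analyzed delayed online convex optimization through a reduction, called SOLID, to the non-delayed problem. They observed that their bounds can exploit sparsity without smoothness or strong convexity. Their reduction receives whole loss functions, and they cautioned that linearizing the losses may give loose bounds. They left two topics for future work that concern us here: lower bounds for asynchronous optimization, and feedback restricted to gradients or higher-order information.

In this paper we determine how far their guarantee for sparse non-smooth objectives can be improved. With gradient feedback, that guarantee needs about $\varepsilon^{-2}$ delay periods to reach error $\varepsilon$. Known lower bounds do not rule out a polylogarithmic number, because a convex function of a few variables can be minimized with a few queries. For polylogarithmic sparsity and sufficiently many terms, we show that the answer is $\varepsilon^{-1/2}$, up to polylogarithmic factors. This is the exponent familiar from accelerated methods for *smooth* problems.

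Section 2 defines the problem, and Section 3 states our contributions and discusses earlier work. Section 4 constructs the hard objectives, and Section 5 derives the lower bound. Section 6 gives the algorithm, and Section 7 concludes.

### 1.1 Notation and definitions

We write $[k]=\{1,\dots,k\}$, and $\log$ is the base-two logarithm. For a vector $a$ and an index set $T$, we let $a(T)=\sum_{u\in T}a(u)$, and $\mathbf 1_T$ is the indicator vector of $T$. The domain is $\mathcal X=[0,1]^d$, where $d$ is arbitrary. An *$s$-sparse objective with $N$ terms* is a function

$$F(x)=\frac1N\sum_{j=1}^N f_j(x),$$

where each $f_j:\mathbb R^d\to\mathbb R$ is convex, is 1-Lipschitz with respect to $\|\cdot\|_\infty$, and depends only on a set $S_j$ of at most $s$ coordinates. We write $F^*=\min_{\mathcal X}F$.

## 2 Problem setting

The game is shown in Figure 1. The forecaster knows $n$, $\tau$ and the sets $S_j$, but not the terms.

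> The environment chooses an $s$-sparse objective $F$ with $N$ terms.
>
> **For** $t=1,\dots,n$:
> 1. The forecaster issues a query $(j_t,x_t)\in[N]\times\mathcal X$.
> 2. If $t>\tau$, it receives the reply to the query of round $t-\tau$.
>
> **Goal:** output $\hat x\in\mathcal X$ with small error $F(\hat x)-F^*$.

Figure 1: Sparse convex optimization with delayed local feedback

Feedback is *local*. The reply to $(j,x)$ consists of $(j,x)$ and information about $f_j$ that is the same for any two functions agreeing in a neighborhood of $x$. It includes $f_j(x)$ and a sub-gradient, which is all that our algorithm uses. In the lower bound it may also include the whole sub-differential and all derivatives that exist.

The lower bound also permits *implicit queries*. Here the forecaster sends $j$ and a continuous, strictly convex function $\mathcal R$. After the delay it receives the reply at $x=\operatorname{argmin}_{\mathcal X}(f_j+\mathcal R)$. This models a worker that carries out an implicit Mirror-Descent update. Some restriction on the feedback is necessary, since $N+\tau$ rounds would suffice if replies contained whole functions.

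As a baseline, draw $j_t$ uniformly at random, run SOLID on each coordinate of the linearized losses, and average its predictions. Theorem 4 of Joulani, György, and Szepesvári (2016) then gives

$$\mathbb E F(\hat x)-F^*\le s\sqrt{(N+2\tau)/n}. \tag{1}$$

The calculation is in Appendix B.

## 3 Contributions and related work

Our first contribution is a lower bound (Theorem 1). If the game lasts $K$ delay periods, every forecaster has expected error at least $K^{-2}/\operatorname{polylog}(n)$ on some objective with sparsity $\operatorname{polylog}(n)$ and at most $K^4\operatorname{polylog}(n)$ terms. The construction has two ingredients.

1. **Hidden points.** Some terms are lowered at one random point, in a way that local queries are unlikely to detect (Lemma 1).
2. **Dilution.** These terms form a chain inside a much wider network of ordinary terms. Mass that leaves the chain spreads out, and almost none of it can return (Lemma 2). This lets the chain be far longer than the sparsity.

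Our second contribution is an algorithm that reaches error $\varepsilon$ in $(N+\tau/\sqrt\varepsilon)\operatorname{poly}(s,\log(N/\varepsilon))$ rounds (Theorem 2). Corollary 1 gives the range in which the two bounds match up to polylogarithmic factors.

Sparsity was used to analyze asynchronous methods by Recht et al. (2011), Duchi, Jordan, and McMahan (2013), and McMahan and Streeter (2014). Later treatments of delayed online optimization include those of Hsieh et al. (2022) and Ryabchenko, Attias, and Roy (2026). For general convex losses, their regret bounds keep the square-root dependence on the delay that appears in (1).

Lower bounds on the number of adaptive batches go back to Nemirovski (1994). They were developed by Balkanski and Singer (2018), Woodworth et al. (2018), who also treat delays and proximal oracles, Diakonikolas and Guzmán (2019), and Bubeck et al. (2019). To force $K$ batches, these works use functions of polynomially many variables in $K$. We use their method of revealing hidden information one batch at a time. Our hidden points are related to the wall function of Bubeck et al. (2019), which omits supporting planes correlated with hidden vectors. To our knowledge, the dilution argument is new, and no polynomial lower bound for general algorithms was known at polylogarithmic sparsity.

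Among upper bounds for Euclidean problems, randomized smoothing uses about $d^{1/4}/\varepsilon$ batches (Duchi, Bartlett, and Wainwright 2012), and Bubeck et al. (2019) use about $d^{1/3}\varepsilon^{-2/3}$. Even with $d$ replaced by $s$, both exponents of $1/\varepsilon$ exceed ours.

The closest work is that of Dong et al. (2022), who minimize sums of $s$-sparse convex functions with $\tilde O(sN)$ sequential queries. Their dependence on $s$ is much better than ours. Theorem 1 shows that such a method cannot in general be organized into polylogarithmically many batches. We follow them in keeping inner and outer approximations of each term. We also use the simplex update of Yamnitsky and Levin (1982), a geometric-mean potential in the style of Karmarkar (1984), and a pathwise form of Doob's maximal inequality (cf. Acciaio et al. 2013).

## 4 A hard family of sparse objectives

Fix integers $W\ge3$, $h\ge2$, $r\ge1$ and $L\ge1$ with $11L\le W^h$. Let

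$$\Sigma=[r]\times[W],\qquad m=|\Sigma|=rW,\qquad \beta=\frac{1+1/h}{W},\qquad \delta=\exp\Big(-\frac{r}{3Wh^2}\Big).$$

Then $\beta\le1/2$ and $L\beta^h\le e/11<1/4$.

**Keys and variables.** A *key* is the graph $T\subset\Sigma$ of a uniformly random map $[r]\to[W]$, so $|T|=r$. Draw independent keys $T_{1-h},\dots,T_L$. For $0\le i\le L$, let $x_i^*\in\{0,1\}^{\Sigma^h}$ be the indicator of $T_{i-h+1}\times\dots\times T_i$.

There is one variable $x_i(w)\in[0,1]$ for each *layer* $i\in[L]$ and each word $w\in\Sigma^h$. We think of it as the mass on $w$. Layer $0$ consists of the constants $x_0=x_0^*$.

There is one term for each pair $(i,c)\in[L]\times\Sigma^{h-1}$. It depends on $y=(a,b)\in\mathbb R^{\Sigma}\times\mathbb R^\Sigma$, where

$$a(u)=x_{i-1}(uc),\qquad b(u)=x_i(cu)\qquad(u\in\Sigma).$$

Thus $N=Lm^{h-1}$, $s=2m$, and each variable occurs in at most two terms. The supports do not depend on the keys.

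Call $(i,c)$ *marked* if $c\in T_{i-h+1}\times\dots\times T_{i-1}$. At $x^*$, an unmarked term has argument $0$. A marked term of layer $i$ has argument

$$y_i^*=(\mathbf 1_{T_{i-h}},\mathbf 1_{T_i}).$$

**Losses.** Let $G\subset\mathbb R^{2m}$ be the convex hull of $0$ and the following linear functionals of $(a,b)$:

$$b(\Sigma)-a(\Sigma), \tag{2}$$

$$\langle\phi,b\rangle-\beta a(\Sigma), \tag{3}$$

$$\langle\phi,a\rangle-\beta a(\Sigma)-\langle\chi,b\rangle. \tag{4}$$

Here $\phi$ and $\chi$ range over $[0,1]^\Sigma$, subject to $\phi(\Sigma)\le r$. The set $G$ is compact, and $\|g\|_1\le2m$ for all $g\in G$.

Put $\rho=r^h/(180N)$, and choose $\mu>0$ so that $\mu\|g\|_2^2/2\le\rho$ on $G$. Define $G_i=\{g\in G:\langle g,y_i^*\rangle\le\rho\}$ and

$$H(y)=\max_{g\in G}\Big\{\langle g,y\rangle-\frac\mu2\|g\|_2^2\Big\},\qquad H_i(y)=\max_{g\in G_i}\Big\{\langle g,y\rangle-\frac\mu2\|g\|_2^2\Big\}.$$

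An unmarked term is $H/(2m)$, and a marked term of layer $i$ is $H_i/(2m)$. All terms are convex, non-negative and 1-Lipschitz with respect to $\|\cdot\|_\infty$. Let $F$ be their average.

The first lemma says that a marked term looks like an unmarked one to anyone who knows neither of its two outer keys.

**Lemma 1** (Hidden points). *For every fixed $y\in\mathbb R^{2m}$ and $i\in[L]$, with probability at least $1-2\delta$ over $(T_{i-h},T_i)$, the functions $H_i$ and $H$ agree in a neighborhood of $y$.*

*Proof.* The maximizer $g(y)$ in the definition of $H$ is the Euclidean projection of $y/\mu$ onto $G$. It is continuous in $y$ and does not depend on the keys. Each of the families (2)–(4) is convex, so $g(y)$ is a convex combination of $0$ and one member of each.

For a fixed admissible $\phi$ and a random key $T$, the quantity $\phi(T)$ is a sum of $r$ independent $[0,1]$-valued variables, with mean at most $r/W$. The multiplicative Chernoff bound gives $\Pr(\phi(T)>\beta r)\le\delta$.

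At $y_i^*$, the functional (2) vanishes. The chosen members of (3) and (4) are each positive with probability at most $\delta$. Hence $\langle g(y),y_i^*\rangle\le0$ with probability at least $1-2\delta$. In that case, since $\rho>0$, we have $g(y')\in G_i$ for all $y'$ near $y$, and so $H_i(y')=H(y')$. □

The second lemma says that a good solution must exploit the hidden point of the last layer.

**Lemma 2** (Dilution). *Fix the keys and a point $x\in\mathcal X$. Suppose that $H_L(y)=H(y)$ at the argument $y$ of every term of layer $L$. Then*

$$F(x)-F^*\ge\frac1{20LW^h}.$$

*Proof.* Give each term the *charge* $2m f_j(x)+\rho>0$. Let $E_i$ be the total charge of layer $i$, and let $E=\sum_iE_i=2mNF(x)+N\rho$.

The charge of a term with argument $y$ is at least $\langle g,y\rangle$ for every $g\in G$, provided that the term is unmarked or lies in layer $L$. For a marked term of layer $i<L$, the same holds for every $g\in G_i$.

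The functional (2) belongs to every $G_i$. Summing it over the terms of layer $i$ shows that the total mass grows by at most $E_i$ in that layer. Layer $0$ has mass $r^h$, so every layer has mass at most $r^h+E$.

In layer $i$, call the $l$-th letter of a word *correct* if it lies in $T_{i-h+l}$. Let $P_i^k$ be the mass of the words whose longest suffix of correct letters has length exactly $k$. Then $P_0^h=r^h$, and $P_0^k=0$ for $k<h$. Write $P^k=\sum_{i=1}^LP_i^k$.

Let $1\le k\le h-1$. The words counted in $P_i^k$ are the words $cu$ such that $u\in T_i$ and the correct suffix of $c$ has length exactly $k-1$. Since $k-1<h-1$, these terms $(i,c)$ are unmarked. Their values of $a(\Sigma)$ sum to $P_{i-1}^{k-1}$. Summing (3) over them, with $\phi=\mathbf 1_{T_i}$, gives

$$P_i^k\le\beta P_{i-1}^{k-1}+E_i.$$

Thus $P^k\le\beta P^{k-1}+E$. Since $P^0\le L(r^h+E)$ and $\beta\le1/2$,

$$P^{h-1}\le\beta^{h-1}L(r^h+E)+2E. \tag{5}$$

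Now consider the marked terms of a layer $i<L$. Take (4) with $\phi=\mathbf 1_{T_{i-h}}$ and $\chi=(1-\beta)\mathbf 1_{T_i}$. This functional vanishes at $y_i^*$, so it lies in $G_i$. Summing it over the marked terms gives

$$(1-\beta)(P_{i-1}^h-P_i^h)\le\beta P_{i-1}^{h-1}+E_i.$$

In layer $L$ we may take $\chi=0$ instead, which gives

$$(1-\beta)P_{L-1}^h\le\beta P_{L-1}^{h-1}+E_L.$$

Adding these inequalities and using (5), we get

$$\frac{r^h}{2}\le\beta P^{h-1}+E\le\frac{r^h+E}{4}+2E.$$

Hence $E\ge r^h/9$.

Finally, $H(0)=0$ and $H_i(y_i^*)\le\rho$, so $2mNF^*\le2mNF(x^*)\le N\rho$. It follows that

$$2mN\,(F(x)-F^*)\ge r^h/9-2N\rho=r^h/10.$$

The claim follows from $mN=Lr^hW^h$. □

## 5 Lower bound under local feedback

A forecaster facing this objective is unlikely to uncover more than $h$ new layers in one delay period.

**Proposition 1.** *Let $K=\lceil n/(\tau+1)\rceil$. In the construction of Section 4, suppose that $L=(K+1)h+1$ and $r\ge3Wh^2\ln(4(n+N))$. Then every randomized forecaster with local feedback, even with implicit queries, has*

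$$\mathbb E[F(\hat x)-F^*]\ge\frac1{40LW^h}.$$

*Proof.* Fix the internal randomness of the forecaster. Split the rounds into $K$ consecutive blocks of length at most $\tau+1$. A query can depend only on replies to queries from earlier blocks.

Consider a simulated run. A query in block $k$ is answered using the true term if its layer is at most $kh$, and using $H/(2m)$ otherwise. A term of layer $i$ depends only on keys with index at most $i$. By induction, the simulated queries of block $k$ depend only on keys with index at most $(k-1)h$. The simulated output depends only on keys with index at most $Kh$.

Take a simulated query in block $k$ to a layer $i>kh$. The point at which it is answered is independent of $(T_{i-h},T_i)$. This also holds for an implicit query, whose point is computed from $H$. By Lemma 1, except with probability $2\delta$, the true term agrees with $H/(2m)$ near that point.

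In this case the true reply equals the simulated one. For an implicit query, the point remains a local minimizer of a strictly convex function on $\mathcal X$, and so it is the unique minimizer.

Since $L-h>Kh$, Lemma 1 also applies to each term of layer $L$ at the simulated output. With probability at least $1-2\delta(n+N)\ge1/2$, none of these exceptions occurs. The real and simulated runs then coincide, and $\hat x$ satisfies the assumption of Lemma 2. □

Choosing the parameters gives our main result. The calculation is in Appendix B.

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $n\ge2$, $\tau\ge0$ and $K=\lceil n/(\tau+1)\rceil$. There is a distribution over objectives with fixed supports, sparsity $s\le C\log^9n$ and $N\le CK^4\log^{10}n$ terms, such that every randomized forecaster with local feedback, even with implicit queries, has*

$$\mathbb E[F(\hat x)-F^*]\ge\frac1{CK^2\log^7n}.$$

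*Each coordinate occurs in at most two terms.*

The theorem covers forecasters that visit the terms in a random or cyclic order, since these are particular ways of choosing $j_t$.

## 6 A nearly matching algorithm

We now show that the exponent in Theorem 1 is the right one.

**Theorem 2.** *Let $0<\varepsilon\le1/4$ and $\lambda=\log(sN/\varepsilon)$. A deterministic forecaster that chooses which terms to query, and receives exact values and sub-gradients, reaches error at most $\varepsilon$ on every $s$-sparse objective with $N$ terms within*

$$O\big(s^4\lambda^2\,N+s^8\lambda^4\,\tau/\sqrt\varepsilon\big)$$

*rounds. Between rounds it solves explicitly given convex programs exactly.*

The algorithm averages a sequence of $K$ proposals. The idea, ignoring factors polynomial in $s$ and $\lambda$, is as follows. Each term is violated by only a few proposals, which already gives error $1/K$. The other proposals satisfy the term with a margin. For all but a $1/K$ fraction of the terms, this margin absorbs the violations. The two effects together give $1/K^2$.

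**Frames.** After one batch of queries we may assume $f_j(0)=0$, so that $|f_j|\le1$ on $\mathcal X$. We may also assume $s\le d$ and $|S_j|=s$, and we view $f_j$ as a function of these $s$ variables. Let $q=s+2$, and define the convex cone

$$C_j=\{\alpha(y,v,1):\ \alpha\ge0,\ y\in[0,1]^s,\ f_j(y)\le v\le2\}\subset\mathbb R^q.$$

It has non-empty interior.

A *frame* for term $j$ is a basis $\ell_1,\dots,\ell_q$ of linear functionals on $\mathbb R^q$, each non-negative on $C_j$. Its *determinant* is the absolute determinant of its coefficient matrix. With a frame we associate the functions

$$\sigma=\sum_k\ell_k,\qquad \gamma=\Big(\prod_k\ell_k\Big)^{1/q},\qquad \psi=\sigma-\big(q-\tfrac12\big)\max_k\ell_k.$$

We use $\gamma$ only where all $\ell_k\ge0$, and it is concave there. The function $\psi$ is positively homogeneous and superadditive. A frame is *certified* if $\psi(\xi)\ge0$ implies $\xi\in C_j$.

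In coordinates $(y,v,\alpha)$, the initial frame is $y_1,\dots,y_s,\ v+\alpha,\ \alpha$. Its determinant is $1$. The next lemma is proved in Appendix A.

**Lemma 3** (Testing a frame). *With one batch of at most $q$ queries, we can either establish that a frame is certified, or replace it by a frame with the same $\sigma$ whose determinant is larger by a factor of at least $1+1/(16q^2)$.*

**The potential.** We first aim at a given target value $\nu$. Let $M$ be the least integer such that $M\ge2$ and

$$M-1>258\,q^3\ln(4NM/\varepsilon). \tag{6}$$

Then $M=O(s^3\lambda)$. Set

$$\kappa=\frac1{128q^3},\qquad \theta=\Big\lceil\frac{14q}{\sqrt\varepsilon}\Big\rceil,\qquad B=3M^2q\theta,\qquad J=\lceil\log\theta\rceil.$$

A *proposal* is a point $z=(x,v)\in\mathcal X\times[-1,2]^N$ with $\frac1N\sum_jv_j\le\nu$. Functions belonging to term $j$ are evaluated at $\xi_j(z)=(x_{S_j},v_j,1)$. A proposal is *admissible* if all functionals of all frames created so far are non-negative at it.

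Each term is either *open* or *closed*. Its *account* is the following function of its current frame:

$$(1+\kappa)\sigma\quad\text{if open},\qquad \min\{\sigma+1,\ (1+\kappa)^2q\gamma\}\quad\text{if closed}.$$

A term may also own *alarms*. An alarm is a function $\kappa\min\{\sigma,\theta\}$, where $\sigma$ belongs to the frame that was current when the alarm was created. The potential $\Phi$ is the sum of all accounts and alarms. It is continuous, concave and non-negative on the admissible proposals.

**Algorithm 1** Reaching a target value $\nu$

Start with every term open, with its initial frame and no alarms. For each phase $p=0,\dots,J$, repeat the following step $B$ times.

1. Choose an admissible proposal $z$ that maximizes $\Phi$, and give it weight $2^p$.
2. Delete each alarm whose $\sigma$ exceeds $\theta$ at $z$. We say that it *rings*.
3. For each closed term $j$, let $\xi=\xi_j(z)$. If
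$$\sigma(\xi)+1\le(1+\kappa)^2q\gamma(\xi), \tag{7}$$
the step is *quiet* for $j$. Otherwise, multiply each $\ell_k$ by $(1+\kappa)\gamma(\xi)/\ell_k(\xi)$ and open the term.
4. Apply Lemma 3 to all open terms in one batch. If a frame is found to be certified, close its term and create an alarm for that frame.

Return the weighted average $(\hat x,\hat v)$ of the proposals.

A step that is not quiet for a term is *busy* for it. The run aborts if no proposal is admissible, if a division by zero occurs, or once some term has had $M$ busy steps.

Quiet steps provide the margin mentioned above. The proof is in Appendix A.

**Lemma 4.** *If all $\ell_k(\xi)\ge0$ and (7) holds, then $\psi(\xi)\ge1$.*

The potential limits both the busy steps and the alarms.

**Lemma 5.** *If $\nu\ge F^*+3\varepsilon$, the run does not abort, and at most $2NM/(\kappa\theta)$ alarms ring.*

*Proof.* Let $x^*$ minimize $F$. Define $z^\circ=(x^\circ,v^\circ)$ by

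$$x^\circ=(1-2\varepsilon)x^*+\varepsilon\mathbf 1,\qquad v_j^\circ=f_j(x^\circ)+2\varepsilon.$$

This is a proposal. The point $\xi_j^\circ=\xi_j(z^\circ)$ stays in $C_j$ if each of its first $q-1$ coordinates changes by at most $\varepsilon$. Hence every frame functional is positive at it, and $z^\circ$ is always admissible.

*No division by zero occurs.* Suppose that a functional in the frame of a closed term $j$ vanishes at the maximizer $z$. Not all of them vanish, since $\xi_j(z)\ne0$. Along $z+\alpha(z^\circ-z)$, the account of $j$ therefore grows from zero at least as fast as a positive multiple of $\alpha^{(q-1)/q}$, for small $\alpha$. By concavity, the rest of $\Phi$ decreases by at most $O(\alpha)$. This contradicts the choice of $z$.

*The maximum of $\Phi$ grows slowly.* A ringing alarm is constant near $z$. An account that is opened in item 3 equals the differentiable function $(1+\kappa)^2q\gamma$ near $z$. The tangent of that function at $\xi$ is

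$$(1+\kappa)^2\gamma(\xi)\sum_k\frac{\ell_k(\cdot)}{\ell_k(\xi)},$$

which is exactly the new account. Thus items 2 and 3 preserve concavity and all directional derivatives at $z$. The point $z$ remains a maximizer, and the maximum falls by $\kappa\theta$ for each alarm that rings.

In item 4, replacing a frame leaves $\Phi$ unchanged and can only shrink the admissible set. Closing a term replaces $(1+\kappa)\sigma$ by an account and an alarm whose sum is at most $(1+\kappa)\sigma+1$.

Initially $\Phi\le N(1+\kappa)(s+4)\le NM$. Each closing takes place in a busy step, so a run has at most $NM$ closings. Hence $0\le\max\Phi\le2NM$ throughout, and at most $2NM/(\kappa\theta)$ alarms ring.

*No term has $M$ busy steps.* Right after a frame changes, its term is open. Since all accounts and alarms are non-negative at $z^\circ$, we then have

$$\ell_k(\xi_j^\circ)\le\sigma(\xi_j^\circ)\le2NM.$$

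Let $g_k$ consist of the first $q-1$ coefficients of $\ell_k$. Non-negativity around $\xi_j^\circ$ gives $\varepsilon\|g_k\|_1\le\ell_k(\xi_j^\circ)$. A column operation turns the rows of the coefficient matrix into $(g_k,\ell_k(\xi_j^\circ))$. By Hadamard's inequality, the determinant is at most $(4NM/\varepsilon)^q$.

Each change of a frame multiplies its determinant by at least $1+1/(128q^2)$. For item 3 the factor is $(1+\kappa)^q$, and for item 4 we use Lemma 3. A term therefore changes its frame at most $129q^3\ln(4NM/\varepsilon)$ times.

A busy step with no change is either the first step or follows a step in which Lemma 3 replaced the frame. So $M$ busy steps would require at least $(M-1)/2$ changes, contradicting (6). □

**Proposition 2.** *If $\nu\ge F^*+3\varepsilon$, Algorithm 1 returns $\hat x$ with $F(\hat x)\le\nu+\varepsilon$.*

*Proof.* Fix a term $j$. The convex function $f_j(x)-v_j$ is at most $2$ at every proposal, and at most $0$ when $\xi_j(z)\in C_j$. The total weight of the proposals is at least $B2^J$.

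The frame of a closed term is certified. By Lemma 4, every quiet step therefore has $\xi_j(z)\in C_j$. The busy steps have total weight at most $M2^J$. Jensen's inequality gives

$$f_j(\hat x)-\hat v_j\le2M/B. \tag{8}$$

Now suppose that no alarm of $j$ rings, and let $p<J$. Phase $p$ has at least $B-M$ quiet steps, and these use at most $M$ different frames. Some certified frame is thus used in at least $(B-M)/M\ge2Mq\theta$ of them. Its function $\psi$ is at least $1$ at each of these steps.

At every later step, the functionals of this frame are non-negative, and its $\sigma$ is at most $\theta$ because its alarm does not ring. So its $\psi$ is at least $-q\theta$ there.

Group the selected quiet steps with the busy steps of phase $p+1$. By superadditivity, the weighted sum of the points $\xi_j(z)$ in this group has

$$\psi\ge2^p\cdot2Mq\theta-2^{p+1}Mq\theta=0,$$

and so it lies in $C_j$. The groups for different $p$ are disjoint, and all remaining quiet steps lie in $C_j$. Only the busy steps of phase $0$ are left, and they have total weight at most $M$. For this term, therefore,

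$$f_j(\hat x)-\hat v_j\le\frac{2M}{B2^J}\le\frac{2M}{B\theta}. \tag{9}$$

By Lemma 5, the fraction of terms with a ringing alarm is at most $2M/(\kappa\theta)$. We use (8) for these terms and (9) for the others:

$$F(\hat x)-\nu\le\frac{2}{3Mq\theta}\Big(\frac1\theta+\frac{256Mq^3}{\theta}\Big)\le\frac{172q^2}{\theta^2}\le\varepsilon.$$

□

*Proof of Theorem 2.* Since $F^*\in[-1,0]$, we bisect on $\nu$, starting from $[\nu_-,\nu_+]=[-1,0]$. We maintain $\nu_-\le F^*+3\varepsilon$ and a point with value at most $\nu_++\varepsilon$, initially $x=0$.

Run Algorithm 1 at the midpoint $\nu$, and evaluate its output with one more batch. If the run aborts or $F(\hat x)>\nu+\varepsilon$, Proposition 2 lets us set $\nu_-=\nu$. Otherwise we set $\nu_+=\nu$ and keep $\hat x$. After $\lceil\log(1/\varepsilon)\rceil$ runs, the kept point has error at most $5\varepsilon$.

Each run makes at most $NMq=O(s^4\lambda N)$ queries, in at most $(J+1)B=O(s^8\lambda^3/\sqrt\varepsilon)$ batches. A batch of $Q$ queries takes $Q+\tau$ rounds. Replacing $\varepsilon$ by $\varepsilon/5$ completes the proof. □

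Let $n^*$ be the least number of rounds in which some forecaster has expected error at most $\varepsilon$ on every $s$-sparse objective with $N$ terms. The two theorems combine as follows; the proof is in Appendix B.

**Corollary 1.** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon<1/4$, $N\ge\varepsilon^{-2}$, $\tau\ge0$, $\Lambda=\log(N(\tau+1))$ and $s\ge C\Lambda^9$. Then*

$$n^*\ge c\Big(N+\frac{\tau}{\Lambda^{7/2}\sqrt\varepsilon}\Big).$$

*If also $s\le\Lambda^{O(1)}$, then $n^*=N+\tau/\sqrt\varepsilon$ up to factors polynomial in $\Lambda$.*

In this range, and up to the same factors, the optimal running time is unaffected by delay exactly when $\tau\lesssim N\sqrt\varepsilon$.

## 7 Conclusion and future work

For polylogarithmically sparse objectives with enough terms, the cost of delay under exact local feedback is $\tau/\sqrt\varepsilon$, up to polylogarithmic factors. Linearized SOLID guarantees $\tau/\varepsilon^2$, while full information would cost only $\tau$. Higher derivatives and implicit queries do not close the remaining gap to full information.

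Our results concern optimization error rather than regret, and we have not optimized the powers of $s$ or of the logarithms. Theorem 1 cannot hold for all $\tau$ with $s$ fixed, because one sufficiently large batch then learns every term on a grid. The optimal dependence on $s$ is open, as is the extension of Theorem 2 to noisy replies.

## References

Acciaio, B.; Beiglböck, M.; Penkner, F.; Schachermayer, W.; and Temme, J. 2013. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability* 23(4).

Balkanski, E., and Singer, Y. 2018. Parallelization does not accelerate convex optimization: Adaptivity lower bounds for non-smooth convex minimization. arXiv:1808.03880.

Bubeck, S.; Jiang, Q.; Lee, Y. T.; Li, Y.; and Sidford, A. 2019. Complexity of highly parallel non-smooth convex optimization. In *Advances in Neural Information Processing Systems*.

Diakonikolas, J., and Guzmán, C. 2019. Lower bounds for parallel and randomized convex optimization. In *Conference on Learning Theory*.

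Dong, S.; Jiang, H.; Lee, Y. T.; Padmanabhan, S.; and Ye, G. 2022. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. In *Advances in Neural Information Processing Systems*.

Duchi, J.; Bartlett, P.; and Wainwright, M. 2012. Randomized smoothing for stochastic optimization. *SIAM Journal on Optimization* 22(2).

Duchi, J.; Jordan, M. I.; and McMahan, B. 2013. Estimation, optimization, and parallelism when data is sparse. In *Advances in Neural Information Processing Systems*.

Hsieh, Y.-G.; Iutzeler, F.; Malick, J.; and Mertikopoulos, P. 2022. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. *Journal of Machine Learning Research* 23.

Joulani, P.; György, A.; and Szepesvári, C. 2016. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In *AAAI Conference on Artificial Intelligence*.

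Karmarkar, N. 1984. A new polynomial-time algorithm for linear programming. *Combinatorica* 4(4).

McMahan, B., and Streeter, M. 2014. Delay-tolerant algorithms for asynchronous distributed online learning. In *Advances in Neural Information Processing Systems*.

Nemirovski, A. 1994. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity* 10(4).

Recht, B.; Ré, C.; Wright, S.; and Niu, F. 2011. Hogwild: A lock-free approach to parallelizing stochastic gradient descent. In *Advances in Neural Information Processing Systems*.

Ryabchenko, A.; Attias, I.; and Roy, D. M. 2026. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634.

Woodworth, B.; Wang, J.; Smith, A.; McMahan, B.; and Srebro, N. 2018. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In *Advances in Neural Information Processing Systems*.

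Yamnitsky, B., and Levin, L. A. 1982. An old linear programming algorithm runs in polynomial time. In *Symposium on Foundations of Computer Science*.

## A Technical lemmas

*Proof of Lemma 3.* We first show that one query suffices to separate a point $(y,v,\alpha)$ from $C_j$ or to confirm its membership. Check the inequalities $0\le y_i\le\alpha$ and $-\alpha\le v\le2\alpha$, which are valid on $C_j$. If one fails, it separates the point. If all hold and $\alpha=0$, the point is $0\in C_j$. Otherwise query $f_j$ at $y/\alpha$. Either $f_j(y/\alpha)\le v/\alpha$ and the point is in $C_j$, or the homogenized sub-gradient inequality separates it.

Apply this procedure to the points $p_1,\dots,p_q$ defined by $\ell_i(p_i)=1/2$ and $\ell_k(p_i)=1$ for $k\ne i$.

Suppose that all of them lie in $C_j$. Evaluating each $\ell_k$ shows that every $\xi\in\mathbb R^q$ satisfies

$$\xi=\sum_i2\Big(\frac{\sigma(\xi)}{q-1/2}-\ell_i(\xi)\Big)p_i.$$

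The coefficients are non-negative when $\psi(\xi)\ge0$, so the frame is certified.

Otherwise we obtain a functional $g=\sum_ka_k\ell_k$ that is non-negative on $C_j$ and negative at some $p_i$. Every $\ell_k$ is positive in the interior of $C_j$, so some $a_k$ is positive. Rescale and reorder so that $a_1=\max_ka_k=1$. Then $g(p_i)<0$ gives $\sum_ka_k<a_i/2\le1/2$, that is, $\sum_{k\ge2}a_k<-1/2$.

With $\eta=1/(4q^2)$, put

$$\ell_1'=(1-\eta)\ell_1+\eta g,\qquad \ell_k'=(1-\eta a_k)\ell_k\quad(k\ge2).$$

These functionals are non-negative on $C_j$ and sum to $\sigma$. The determinant is multiplied by $\prod_{k\ge2}(1-\eta a_k)$.

Let $A\le q-2$ be the sum of the positive $a_k$ with $k\ge2$. The negative ones sum to less than $-(A+1/2)$. The product is therefore at least

$$(1-\eta A)\big(1+\eta(A+\tfrac12)\big)\ge1+\frac\eta2-\eta^2q^2=1+\frac1{16q^2}.$$

□

*Proof of Lemma 4.* By (7), $\gamma(\xi)>0$, so all $y_k=\ell_k(\xi)$ are positive. Let $\bar y=\sigma(\xi)/q$. Again by (7),

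$$\sum_k\Big(\frac{y_k}{\bar y}-1-\ln\frac{y_k}{\bar y}\Big)=q\ln\frac{\bar y}{\gamma(\xi)}\le2q\kappa=\frac1{64q^2}.$$

Each summand is non-negative. The function $u-\ln(1+u)$ is strictly increasing for $u\ge0$ and is at least $u^2/4$ on $[0,1]$. Hence $\max_ky_k\le(1+\frac1{4q})\bar y$, which gives $\psi(\xi)\ge\bar y/4$.

Since $q\gamma\le\sigma$, inequality (7) also gives $\sigma(\xi)+1\le(1+3\kappa)\sigma(\xi)$. Thus $\bar y\ge1/(3\kappa q)\ge4$. □

## B Missing proofs

*Proof of (1).* Let $p_i$ be the fraction of terms that use coordinate $i$, and ignore unused coordinates. Then $p_i\ge1/N$ and $\sum_ip_i\le s$.

For linear losses with slopes $g_t$ on $[0,1]$, constant delay $\tau$ and constant learning rate $\eta$, Theorem 4(i) of Joulani, György, and Szepesvári (2016) bounds the regret by

$$\frac1{2\eta}+\frac\eta2\sum_tg_t^2+\eta\sum_t\sum_{t-\tau\le t'<t}|g_t||g_{t'}|.$$

In coordinate $i$, $|g_t|$ is at most the indicator of $i\in S_{j_t}$, and these indicators are independent. With the best $\eta$, the expected regret is at most

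$$\sqrt{n(p_i+2\tau p_i^2)}\le p_i\sqrt{n(N+2\tau)}.$$

Summing over $i$, dividing by $n$ and using convexity gives (1). □

*Proof of Theorem 1.* Let $l=\lceil\log n\rceil+1$, $W=C_0l^3$ and $r=W^2$, where $C_0\ge33$ is an integer constant. Let $h$ be the least integer such that $h\ge2$ and $W^h\ge11((K+1)h+1)$. Put $L=(K+1)h+1$.

Since $K\le n$,

$$11((K+1)l+1)\le33nl\le W2^{l-1}\le W^l.$$

Hence $h\le l$ and $L\le3Kl$. By the minimality of $h$, we have $W^{h-1}\le\max\{W,11L\}\le KW$. It follows that

$$s=2W^3,\qquad N=LW^{3(h-1)}\le3K^4lW^3,\qquad LW^h\le3K^2lW^2.$$

The condition on $r$ in Proposition 1 holds if $C_0l\ge3\ln(4(n+N))$. The right-hand side is $O(l+\log C_0)$, so a large enough absolute constant $C_0$ works. The theorem now follows from Proposition 1. □

*Proof of Corollary 1.* The upper bound is Theorem 2.

For the lower bound, first take $f_j(x)=\pm x_j$ with independent uniform signs. A term about which no reply has arrived contributes $1/(2N)$ to the expected error. If $n\le N/2$ or $n\le\tau$, the expected error is at least $1/4>\varepsilon$. Hence $n^*>\max\{N/2,\tau\}$.

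Next let $K=\lfloor c_1\varepsilon^{-1/2}\Lambda^{-7/2}\rfloor$, for a small absolute constant $c_1\le1$. If $K<2$, the previous bound already implies the claim. Otherwise apply Theorem 1 with $n=K(\tau+1)$, so that $\log n\le\Lambda$. The resulting objectives are $s$-sparse. For small enough $c_1$ they have

$$N_0\le CK^4\Lambda^{10}\le\varepsilon^{-2}\le N$$

terms.

Repeat each term $\lfloor N/N_0\rfloor$ times, and add zero terms to reach exactly $N$. This gives the forecaster no extra information and reduces the error by a factor of at most two. The expected error is then at least

$$\frac1{2CK^2\Lambda^7}\ge\frac{\varepsilon}{2Cc_1^2}>\varepsilon$$

for small enough $c_1$. Thus $n^*>K(\tau+1)$, which together with $n^*>N/2$ proves the claim. □
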